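# When the Squared Condition Number Is Unavoidable: Efficiency of Inversion-Free Estimating Equations in Linear Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inversion-free estimating equations fit a Gaussian covariance model with variance at most $\kappa^2$ times the Cramér–Rao bound, where $\kappa$ is the condition number of the covariance matrix. We determine, model by model, when this order can be improved. We fix a model that is linear in its parameters, let the covariance range over all its positive definite members, and let $\kappa$ grow. For every unbiased quadratic estimator, the worst-case loss has exact order $1$, $\kappa$, or $\kappa^2$, with constants depending on the model and the estimator. For the inversion-free estimator, the order is $\kappa^2$ unless the model is congruent to a Jordan algebra. In a model containing the identity matrix, this estimator is either fully efficient or has loss of order $\kappa^2$. We also characterize the models in which a parameter-free filter or taper can lower the order; in all of them, some filter makes the loss bounded. Finally, an unbiased quadratic estimator whose estimate of the total variance is nonnegative can improve on $\kappa^2$ only if the covariance matrices form a symmetric cone.

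## 1 Introduction

Gaussian process models are often fitted to data sets for which even one factorization of the covariance matrix is too expensive. This has created interest in estimators that never apply its inverse. For $\boldsymbol y\sim N(\mathbf 0,K(\boldsymbol\theta))$, with $\boldsymbol y\in\mathbb R^n$ and $K_i=\partial K/\partial\theta_i$, Anitescu *et al.* (2017) proposed the equations

$$\boldsymbol y^TK_i\boldsymbol y-\operatorname{tr}(K_iK)=0,\qquad i=1,\dots,p. \tag{1}$$

They proved that the Godambe information $\mathcal E$ of (1) and the Fisher information $\mathcal I$ satisfy

$$\mathcal E\succeq \operatorname{cond}(K)^{-2}\,\mathcal I. \tag{2}$$

They emphasize models linear in $\boldsymbol\theta$, for which (1) is a $p\times p$ linear system, and they recommend filtering the data when $K$ is ill-conditioned. They also observe that (2) can be very pessimistic and that nothing keeps the estimate positive definite. These observations raise three questions. For which models does the factor $\operatorname{cond}(K)^2$ describe the true loss? When can a filter remove it? Is its presence related to the failure of positive definiteness?

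For linear models, (1) gives the least squares estimator of Anderson (1970), and its versions with invertible filters are the MINQUE estimators of Rao (1971). The Kantorovich inequality for least squares (see Bloomfield and Watson, 1975), applied to $K\otimes K$, improves the constant in (2). It is a worst case over all models and gives no lower bound on the loss in a particular one. Keshavarz *et al.* (2016) studied the consistency of (1) for random fields, and Keshavarz *et al.* (2019) analyzed a filtered and blocked version.

Exact efficiency is well understood. Seely (1971) showed that models closed under squaring, that is, Jordan algebras, admit uniformly best unbiased estimators. Szatrowski (1980) and Jensen (1988) characterized explicit maximum likelihood estimation and linearity of the inverse covariance in these terms; see also Bik *et al.* (2021). Jordan structure also enters the theory of nonnegative unbiased estimation (Pukelsheim, 1981) and of positive projections (Effros and Størmer, 1979).

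Those results concern exact optimality or exact positivity. We show that Jordan structure is forced by a much weaker hypothesis, namely, that the loss grows more slowly than $\operatorname{cond}(K)^2$. Such a bound requires the estimator to be tangent to the boundary of the cone of covariance matrices. Tangency extends to a polynomial identity, from which we deduce that a certain sum of squares is zero. The last step of one proof, in which a Jordan algebra is recovered from a hyperbolic polynomial, is a result of the same kind as the one-point rigidity theorem of Wei (2026, Theorem 9.1). We claim no novelty for that step.

In §2 we show that only three growth rates are possible and treat the equations (1). In §3 we consider filters, tapers, and general quadratic estimators. Examples are given in §4. The proofs of the theorems are in the appendices.

## 2 Estimating Equations

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. A *linear model* is a subspace $L\subset\mathbb S^n$ with basis $K_1,\dots,K_p$, $p\ge2$, that contains a positive definite matrix. Let $C$ be the cone of positive semidefinite members of $L$. The covariance $K=\sum_i\theta_iK_i$ ranges over the interior $C^\circ$, which consists of the positive definite members.

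An *unbiased quadratic estimator* has the form

$$\widehat K=\sum_i\hat\theta_iK_i=P(\boldsymbol y\boldsymbol y^T),$$

where $P:\mathbb S^n\to L$ is a fixed linear map that is the identity on $L$. Equations (1) correspond to the orthogonal projection. The *loss* $\rho(K)$ is the spectral radius of $\operatorname{cov}(\hat{\boldsymbol\theta})\,\mathcal I$. It is the largest ratio of variance to Cramér–Rao bound over linear functions of $\boldsymbol\theta$, and it is unchanged by averaging over independent replicates. Define

$$R(\kappa)=\sup\{\rho(K):K\in C^\circ,\ \operatorname{cond}(K)\le\kappa\}.$$

For (1), we have $\operatorname{cov}(\hat{\boldsymbol\theta})=\mathcal E^{-1}$, so (2) says that $R(\kappa)\le\kappa^2$.

**Theorem 1.** *For every linear model and every unbiased quadratic estimator, there are an exponent $\gamma\in\{0,1,2\}$ and constants $a,b>0$ such that*

$$a\kappa^\gamma\le R(\kappa)\le b\kappa^\gamma$$

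*for all sufficiently large $\kappa$.*

*Proof.* See Appendix §A. □

By a *Jordan algebra of matrices* we mean a subspace $J$ of symmetric matrices that contains $I$ and is closed under squaring. Such a space contains all polynomials in any one of its members, and it contains $XYX$ whenever it contains $X$ and $Y$. Models $L$ and $TLT^T$, with $T$ invertible, are called *congruent*.

**Theorem 2.** *Consider the estimator (1) in a linear model $L$.*

*(a) The exponent is $2$ unless $L$ is congruent to a Jordan algebra of matrices.*

*(b) If $I\in L$, then either $L$ is closed under squaring and $\rho\equiv1$, or the exponent is $2$.*

*(c) The exponent is $0$ if and only if $L=EJ$, where $J$ is a Jordan algebra of matrices and $E\succ0$ commutes with every member of $J$.*

*Proof.* See Appendix §C. □

Part (b) covers every linear model with a white-noise component. In such a model, any improvement in the order of (2) implies that the estimator is fully efficient at every parameter value.

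## 3 Preconditioning Considerations

**Filters and Tapers.** Let $\Phi:\mathbb S^n\to\mathbb S^n$ be a linear map that preserves positive semidefiniteness and for which the matrix $[\operatorname{tr}(\Phi(K_i)K_j)]$ is nonsingular. The *weighted inversion-free estimator* solves

$$\boldsymbol y^T\Phi(K_i)\boldsymbol y-\operatorname{tr}(\Phi(K_i)K)=0,\qquad i=1,\dots,p. \tag{3}$$

Applying (1) to filtered data $F\boldsymbol y$, where $F$ may be rectangular, gives $\Phi(X)=F^TFXF^TF$. Sums of such maps give blocked estimators, and entrywise multiplication by a positive semidefinite matrix gives tapered ones. The loss and the condition number always refer to the original data.

We say that $L$ has a *Jordan core* if there is an invertible $T$ such that

$$TKT^T=K'\oplus K''\qquad\text{for all }K\in L,$$

the blocks $K'$ form a Jordan algebra of matrices, and $K'\succeq0$ implies $K\succeq0$. The second block may be absent.

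**Theorem 3.** *For a linear model $L$, the following are equivalent.*

*(a) Some weighted inversion-free estimator has exponent less than $2$.*

*(b) Some unbiased quadratic estimator has exponent $0$.*

*(c) $L$ has a Jordan core.*

*(d) For some filter $F$, the filtered inversion-free estimate $\widehat K$ is positive semidefinite for every $\boldsymbol y$.*

*The estimator in (d) satisfies $\rho(K)\le n$ for all $K\in C^\circ$.*

*Proof.* See Appendix §C. □

The equivalence of (c) and (d) is essentially the finite-dimensional structure theory of positive projections of Effros and Størmer (1979). The new content is that (a) and (b) each imply (c). In particular, if no filter can guarantee a valid covariance estimate, then every fixed filter or taper leaves a loss of order $\kappa^2$.

**General Quadratic Estimators.** An estimator outside the class (3) can do somewhat better, but there are obstructions that depend only on the shape of $C$. The *boundary degree* $r$ is the least degree of a nonzero polynomial on $L$ that vanishes on $\partial C$. A cone is *symmetric* if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra. These cones are the products of Lorentz cones, cones of positive semidefinite real, complex, or quaternionic matrices, and copies of one exceptional cone (Faraut and Korányi, 1994).

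We call an estimator *nonnegative in total* if there is a linear functional $\ell_0$, positive on $C\setminus\{0\}$, such that $\ell_0(\widehat K)\ge0$ for every $\boldsymbol y$. It is enough that $\operatorname{tr}\widehat K$ is never negative. Every estimator (3) is nonnegative in total.

**Theorem 4.** *Suppose that an unbiased quadratic estimator in a linear model has exponent less than $2$.*

*(a) The boundary degree satisfies $r\le p$.*

*(b) If the estimator is nonnegative in total, then $C$ is a symmetric cone.*

*Conversely, every symmetric cone of dimension at least $2$ is isomorphic to the cone of a linear model that has an estimator of this kind with exponent at most $1$.*

*Proof.* See Appendix §C. □

## 4 Examples

We give three groups of examples.

- In §4.1 we apply the theorems to common models.
- In §4.2 we obtain a lower bound for sparse models whose constant is independent of $n$.
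- In §4.3 we show that all three exponents occur.

### 4.1 Variance Components and Stationary Models

Let $K=\theta_1I+\theta_2D$, where $D$ has at least three distinct eigenvalues. The Laplacian example of Anitescu *et al.* (2017, §4.1) has this form. Over the full positive definite region, Theorem 2(b) gives exponent $2$ for (1). This model has a Jordan core, spanned by two extreme eigenvectors of $D$.

With more components, a core is exceptional. If $\det K(\boldsymbol\theta)$ is an irreducible polynomial, then $r=n$ by Lemma 4. When $3\le p<n$, Bertini's theorem gives irreducibility for almost every $p$-dimensional model. By Theorem 4(a), *every* unbiased quadratic estimator in such a model has exponent $2$. The same holds whenever $C$ is polyhedral with more than $p$ facets.

For the model of all symmetric Toeplitz matrices with $n\ge3$, the extreme rays of $C$ are generated by $[\cos\omega(j-k)]$, $0\le\omega\le\pi$. They form an arc with two endpoints. The extreme rays of a symmetric cone form a disjoint union of manifolds without boundary. Hence every unbiased quadratic estimator that is nonnegative in total has exponent $2$ in this model.

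### 4.2 Sparse Covariance Matrices

Let $L$ consist of all symmetric matrices whose off-diagonal entries vanish outside a given graph. Suppose that the graph is not a disjoint union of cliques. Then every unbiased quadratic estimator satisfies

$$R(\kappa)\ge\kappa^2/64\qquad\text{for all }\kappa\ge1. \tag{4}$$

To prove this, we use Lemma 1, which identifies $\rho(K)^{1/2}$ with the operator norm of $P$ for $\|X\|_K=\|K^{-1/2}XK^{-1/2}\|_F$. For a diagonal sign matrix $S$, the map $X\mapsto SP(SXS)S$ is an unbiased estimator with the same function $R$. The average of these maps over $S$ sets the entries outside the pattern to zero and retains the others. By the triangle inequality, it suffices to prove (4) for this average.

Label the vertices so that $13$ and $23$ are edges and $12$ is not. Put

$$v_\pm=(\tfrac12,\tfrac12,\pm\tfrac1{\sqrt2},0,\dots,0)^T,\qquad K=I+t(v_+v_+^T-v_-v_-^T),\qquad t=\frac{\kappa-1}{\kappa+1}.$$

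Then $K\in C^\circ$ and $\operatorname{cond}(K)=\kappa$. For $X=v_+v_+^T$, we have $\|X\|_K=1/(1+t)$ and $v_-^T(PX)v_-=-1/8$. Thus $\|PX\|_K\ge1/\{8(1-t)\}$, and (4) follows.

### 4.3 Occurrence of the Three Exponents

Let $L=\{X\oplus DXD:X\in\mathbb S^2\}$, where $D^2=\operatorname{diag}(h_1,h_2)\succ0$, and use the estimator (1). We apply Lemma 3. The regular boundary points are given by $X=uu^T$, with $u=(v_2,-v_1)^T\ne0$ and normal $\nu(K)=v^TXv$. Here

$$W_\nu=Y\oplus DYD,\qquad Y+D^2YD^2=vv^T,$$

so that $Y_{ij}=v_iv_j/(1+h_ih_j)$. Condition (5) reduces to $u^TYu=0$, and

$$u^TYu=v_1^2v_2^2\,\frac{(h_1-h_2)^2(h_1h_2-1)}{(1+h_1^2)(1+h_2^2)(1+h_1h_2)}.$$

Condition (6) holds exactly when $h_1=h_2$. The exponent is therefore $0$ if $h_1=h_2$, it is $1$ if $h_1\ne h_2$ and $h_1h_2=1$, and it is $2$ otherwise.

The exponent $1$ can also be the best possible for a model. Consider

$$K=\begin{bmatrix}t&x^T\\ x&tI_m\end{bmatrix},\qquad m\ge2.$$

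For a unit vector $\xi$, the boundary point $(t,x)=(1,\xi)$ has normal $\nu=t-\xi^Tx$ and kernel spanned by $v=(1,-\xi^T)^T/\sqrt2$. Index the data from $0$. The estimator $\hat t=y_0^2$, $\hat x_j=y_0y_j$ has $\nu(\widehat K)=\sqrt2\,y_0\,v^T\boldsymbol y$, so it satisfies (5).

Condition (6) would force $W_\nu=vv^T$. This is impossible for any estimator, because $W_\nu$ is affine in $\xi$ and $\xi\xi^T$ is not. The best exponent is thus $1$. By Theorem 3, every weighted inversion-free estimator in this model has exponent $2$.

## 5 Conclusions

For a fixed linear model, the squared condition number in (2) is the true order of the worst-case loss unless the model is congruent to a Jordan algebra. A fixed filter or taper can lower this order exactly when the model has a Jordan core, which is also the condition under which a filter can guarantee a positive semidefinite estimate.

The results have limits. Except in (4), the constants in the lower bounds depend on the model and hence on $n$. The theorems therefore do not describe the regime in which $n$ grows at a fixed parameter value, where Anitescu *et al.* (2017, §4.2) observed a small loss in a nonlinear model. They also do not cover weights that depend on $\boldsymbol\theta$ or parameter spaces smaller than $C^\circ$. We do not know whether the nonnegativity hypothesis can be removed from Theorem 4(b).

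## References

Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, pages 1–24. University of North Carolina Press.

Anitescu, M., Chen, J., and Stein, M. L. (2017). An inversion-free estimating equations approach for Gaussian process models. *Journal of Computational and Graphical Statistics*, **26**, 98–107.

Bauschke, H. H., Güler, O., Lewis, A. S., and Sendov, H. S. (2001). Hyperbolic polynomials and convex analysis. *Canadian Journal of Mathematics*, **53**, 470–488.

Bik, A., Eisenmann, H., and Sturmfels, B. (2021). Jordan algebras of symmetric matrices. arXiv:2010.00277.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, **62**, 121–128.

Effros, E. G. and Størmer, E. (1979). Positive projections and Jordan structure in operator algebras. *Mathematica Scandinavica*, **45**, 127–138.

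Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Jensen, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Annals of Statistics*, **16**, 302–322.

Jordan, P., von Neumann, J., and Wigner, E. (1934). On an algebraic generalization of the quantum mechanical formalism. *Annals of Mathematics*, **35**, 29–64.

Keshavarz, H., Scott, C., and Nguyen, X. (2016). On the consistency of inversion-free parameter estimation for Gaussian random fields. arXiv:1601.03822.

Keshavarz, H., Nguyen, X., and Scott, C. (2019). Local inversion-free estimation of spatial Gaussian processes. arXiv:1811.12602.

Pukelsheim, F. (1981). On the existence of unbiased nonnegative estimates of variance covariance components. *Annals of Statistics*, **9**, 293–299.

Rao, C. R. (1971). Estimation of variance and covariance components—MINQUE theory. *Journal of Multivariate Analysis*, **1**, 257–275.

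Seely, J. (1971). Quadratic subspaces and completeness. *Annals of Mathematical Statistics*, **42**, 710–721.

Szatrowski, T. H. (1980). Necessary and sufficient conditions for explicit solutions in the multivariate normal estimation problem for patterned means and covariances. *Annals of Statistics*, **8**, 802–810.

Wei, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.

# Appendices

## A Proof of Theorem 1

For a linear functional $\ell$ on $L$, define $W_\ell\in\mathbb S^n$ by $\operatorname{tr}(W_\ell X)=\ell(PX)$. Then

$$\ell(\widehat K)=\boldsymbol y^TW_\ell\boldsymbol y,\qquad \operatorname{tr}(W_\ell B)=\ell(B)\quad(B\in L).$$

Replacing $\boldsymbol y$ by $T\boldsymbol y$ replaces $K$ by $TKT^T$ and $W_\ell$ by $T^{-T}W_\ell T^{-1}$. It leaves $\rho$ unchanged and changes condition numbers by a factor of at most $\operatorname{cond}(T)^2$. It therefore preserves the existence and the value of the exponent. We may thus transform any chosen member of $C^\circ$ into $I$.

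**Lemma 1.** *With $\|X\|_K=\|K^{-1/2}XK^{-1/2}\|_F$, we have*

$$\rho(K)=\max_{\|X\|_K=1}\|PX\|_K^2.$$

*Proof.* The variance of $\ell(\widehat K)$ is

$$2\|K^{1/2}W_\ell K^{1/2}\|_F^2=2\max_{\|X\|_K=1}\ell(PX)^2.$$

The Fisher information is the quadratic form $\frac12\|B\|_K^2$ on $L$. Hence the Cramér–Rao bound is $2\max\{\ell(B)^2:B\in L,\ \|B\|_K=1\}$. Maximize the ratio over $\ell$ and exchange the two maxima. □

A *normal* at $K_0\in\partial C$ is a nonzero linear functional that is nonnegative on $C$ and vanishes at $K_0$. We call $K_0$ *regular* if its normal $\nu$ is unique up to scale. Since $p\ge2$, the origin is not regular. When $I\in L$, we take $\nu(I)=1$.

**Lemma 2.** *Suppose that $I\in L$.*

*(a) If $K_0$ is regular and $\Pi$ is the orthogonal projector onto its kernel, then $\Pi B\Pi=\nu(B)\Pi$ for all $B\in L$.*

*(b) Regular points are dense in $\partial C$.*

*(c) A matrix $B\in L$ is positive semidefinite if $\nu(B)\ge0$ for the normals at all regular points.*

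*Proof.* For every unit vector $v\in\ker K_0$, the functional $B\mapsto v^TBv$ is a normal with value $1$ at $I$. It equals $\nu$, which proves (a).

The function $\lambda_{\min}$ is concave on $L$ and is therefore differentiable on a dense set. Let $B$ belong to that set, and put $K_0=B-\lambda_{\min}(B)I$. Every normalized normal at $K_0$ dominates $\lambda_{\min}$ on $L$ and agrees with it at $B$. It must equal the derivative of $\lambda_{\min}$ at $B$. Thus $K_0$ is regular and $\nu(B)=\lambda_{\min}(B)$.

The map $B\mapsto B-\lambda_{\min}(B)I$ is continuous and onto $\partial C$, which gives (b). For (c), suppose that $\lambda_{\min}(B)<0$. Choose a point of differentiability $B'$ with $\lambda_{\min}(B')+\|B-B'\|_2<0$. The corresponding normal has $\nu(B)<0$, because $|\nu(A)|\le\|A\|_2$ by (a). □

We now introduce two conditions, both invariant under congruence:

$$K_0W_\nu K_0=0\quad\text{at every regular }K_0, \tag{5}$$

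$$K_0W_\nu=0\quad\text{at every regular }K_0. \tag{6}$$

Theorem 1 follows from the next lemma.

**Lemma 3.** *The exponent is $0$ if (6) holds, it is $1$ if (5) holds and (6) fails, and it is $2$ if (5) fails. If $\widehat K\succeq0$ for every $\boldsymbol y$, then $\rho\le n$.*

*Proof.* Assume that $I\in L$.

*Lower bounds.* Fix a regular $K_0$ and put $K=K_0+\epsilon I$, whose condition number is $1+\|K_0\|_2/\epsilon$. For $B\in L$, we have $\pm B\preceq\|B\|_KK$, and hence $|\nu(B)|\le\epsilon\|B\|_K$. The Cramér–Rao bound for $\nu$ is therefore at most $2\epsilon^2$. Expanding the variance $2\operatorname{tr}(KW_\nu KW_\nu)$ gives

$$\rho(K)\ge\epsilon^{-2}\|K_0^{1/2}W_\nu K_0^{1/2}\|_F^2+2\epsilon^{-1}\|K_0^{1/2}W_\nu\|_F^2.$$

Together with $\rho\ge1$, this proves all three lower bounds.

*Upper bounds.* For $K\in C^\circ$, define

$$\mu(K)=\sup_\nu\frac{\|K^{1/2}W_\nu K^{1/2}\|_F}{\nu(K)},$$

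where $\nu$ ranges over the normals at regular points. If $\|X\|_K=1$, then $|\nu(PX)|\le\mu(K)\nu(K)$. Lemma 2(c) gives $\pm PX\preceq\mu(K)K$. By Lemma 1,

$$\rho(K)\le n\,\mu(K)^2.$$

The number $w=\sup_\nu\|W_\nu\|_F$ is finite. By Lemma 2(a),

$$\|K^{1/2}\Pi\|_2^2=\nu(K)\ge\lambda_{\min}(K).$$

In all cases, therefore, $\mu(K)\le w\operatorname{cond}(K)$. Under (5), we have $W_\nu=\Pi W_\nu+(I-\Pi)W_\nu\Pi$, so $\mu(K)\le2w\operatorname{cond}(K)^{1/2}$. Under (6), we have $W_\nu=\Pi W_\nu\Pi$, so $\mu(K)\le w$.

Finally, if $\widehat K$ is always positive semidefinite, then $W_\nu\succeq0$. Hence $\|K^{1/2}W_\nu K^{1/2}\|_F\le\operatorname{tr}(KW_\nu)=\nu(K)$, and $\mu(K)\le1$. □

## B Identities Implied by Tangency

**Lemma 4.** *There is a square-free homogeneous polynomial $f$ on $L$ that divides the determinant, is positive on $C^\circ$, vanishes on $\partial C$, and divides every polynomial that vanishes on $\partial C$. Its degree is $r$. At a regular point $K_0$, the differential $df(K_0)$ is a multiple of $\nu$.*

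*Proof.* The boundary $\partial C$ is the graph of a continuous semialgebraic function on a hyperplane, so each of its nonempty relatively open subsets has dimension $p-1$. Let $f$ be the product of the distinct irreducible factors of $\det|_L$ whose zero sets meet $\partial C$ in dimension $p-1$. Choose its sign to be positive on $C^\circ$.

The zero sets of the omitted factors are nowhere dense in $\partial C$. Hence $f$ vanishes on $\partial C$. The common real zeros of two coprime polynomials have dimension at most $p-2$. A polynomial vanishing on $\partial C$ is therefore divisible by every factor of $f$.

For $B\in C$ and $t\ge0$, we have $f(K_0+tB)\ge0=f(K_0)$. Thus $df(K_0)$ is nonnegative on $C$. It vanishes at $K_0$ by homogeneity, so it is a multiple of $\nu$. □

Assume for the rest of this appendix that $I\in L$. For $B\in L$, write

$$f(B-tI)=f(I)\prod_{j=1}^r\{\lambda_j(B)-t\},\qquad s_k(B)=\sum_{j=1}^r\lambda_j(B)^k.$$

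The *roots* $\lambda_j(B)$ are eigenvalues of $B$. They include the smallest and largest eigenvalues, because $B-\lambda_{\min}(B)I$ and $\lambda_{\max}(B)I-B$ lie in $\partial C$. Since $f$ is square-free, the roots are distinct for $B$ in a dense open set.

Each $s_k$ is a homogeneous polynomial of degree $k$, and $s_2$ is positive definite. As in Bauschke *et al.* (2001), we give $L$ the inner product with $\langle B,B\rangle=s_2(B)$. Define $B^{[k]}\in L$ by

$$\langle B^{[k]},A\rangle=\frac1{k+1}\,ds_{k+1}(B)[A],\qquad k\ge0.$$

Taking $A=I$ and $A=B$ gives

$$\langle B^{[k]},I\rangle=s_k(B),\qquad\langle B^{[k]},B\rangle=s_{k+1}(B). \tag{7}$$

Also $B^{[1]}=B$, and then (7) gives $B^{[0]}=I$. For small $B$, differentiating $\log f(I-B)=\log f(I)-\sum_{k\ge1}s_k(B)/k$ yields

$$d\log f(I-B)=\sum_{k\ge0}\langle B^{[k]},\cdot\,\rangle. \tag{8}$$

For $A\in L$, write $W(A)$ for $W_\ell$ with $\ell=\langle A,\cdot\rangle$. Set

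$$G=W(I)=W_{d\log f(I)}.$$

**Lemma 5.** *If (5) holds, then for all $B\in L$,*

$$W(B^{[k]})=BW(B^{[k-1]})+W(B^{[k-1]})B-BW(B^{[k-2]})B,\qquad k\ge2, \tag{9}$$

$$\operatorname{tr}\{W(B^{[k]})B^j\}=s_{k+j}(B),\qquad k,j\ge0, \tag{10}$$

$$\operatorname{tr}\{G(B^k-B^{[k]})^2\}=0,\qquad k\ge1. \tag{11}$$

*If (6) holds, then in addition $W(B^{[k]})=B^kG$ for all $k\ge0$.*

*Proof.* The entries of $KW_{df(K)}K$ are homogeneous polynomials of degree $r+1$ on $L$. By (5) and Lemma 4, they vanish at every regular point, and hence on $\partial C$. They are thus divisible by $f$. It follows that

$$K\,W_{d\log f(K)}\,K\quad\text{is a linear function of }K.$$

Put $K=I-B$ and use (8). The vanishing of the terms of degree $k\ge2$ is (9).

Let $t_{k,j}$ denote the left side of (10). The cases $j=0,1$ are (7). Equation (9) gives $t_{k,j+2}=2t_{k+1,j+1}-t_{k+2,j}$, and induction on $j$ proves (10).

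To prove (11), fix $k\ge1$ and $A\in L$, and set $\alpha=\langle B^{[k]},A\rangle$. By (10), both $\operatorname{tr}(GB^{k+1})$ and $\operatorname{tr}\{W(B)B^k\}$ equal $s_{k+1}(B)$. Differentiating these two identities in the direction $A$ gives

$$2\operatorname{tr}(GB^kA)+\sum_{\substack{a+b=k\\a,b\ge1}}\operatorname{tr}(GB^aAB^b)=(k+1)\alpha,$$

$$\operatorname{tr}\{W(A)B^k\}+\sum_{\substack{a+b=k-1\\a,b\ge0}}\operatorname{tr}\{W(B)B^aAB^b\}=(k+1)\alpha.$$

On the other hand, the solution of the recurrence (9) is

$$W(B^{[k]})=\sum_{\substack{a+b=k-1\\a,b\ge0}}B^bW(B)B^a-\sum_{\substack{a+b=k\\a,b\ge1}}B^bGB^a.$$

Multiply this by $A$ and take the trace. The left side becomes $\alpha$, and the two sums are those just evaluated. We obtain

$$2\operatorname{tr}(GB^kA)=\langle B^{[k]},A\rangle+\operatorname{tr}\{W(A)B^k\}.$$

Now take $A=B^{[k]}$. Three applications of (10) give

$$2\operatorname{tr}(GB^kB^{[k]})=s_2(B^{[k]})+s_{2k}(B)=\operatorname{tr}\{G(B^{[k]})^2\}+\operatorname{tr}(GB^{2k}),$$

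which is (11).

Under (6), the same divisibility argument shows that $KW_{d\log f(K)}$ is constant. Its value at $I$ is $G$. Expanding at $K=I-B$ gives the last assertion. □

**Lemma 6.** *Suppose that (5) holds, that the range $V$ of $G$ is invariant under every $B\in L$, and that $B^2G=B^{[2]}G$ for every $B\in L$. Then $L$ has a Jordan core, given by restriction to $V$.*

*Proof.* Write $B=B'\oplus B''$ with respect to $V\oplus V^\perp$. Since $(B')^2=(B^{[2]})'$, the blocks $B'$ form a Jordan algebra of matrices.

By (10), we have $\operatorname{tr}\{G\varphi(B)\}=\sum_j\varphi(\lambda_j(B))$ for every polynomial $\varphi$. Take $\varphi$ to be the square of the characteristic polynomial of $B'$. The left side is zero, so every root of $B$ is an eigenvalue of $B'$. In particular, so is $\lambda_{\min}(B)$. Hence $B'\succeq0$ implies $B\succeq0$. □

Identity (11) is useful when $G$ is positive semidefinite. The next lemma arranges this by a choice of coordinates.

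**Lemma 7.** *Suppose that (5) holds and that $W_{\ell_0}\succeq0$ for a functional $\ell_0$ that is positive on $C\setminus\{0\}$. After a congruence, $I\in L$, $G=W_{\ell_0}$, and*

$$B^kG=B^{[k]}G\qquad\text{for all }B\in L,\ k\ge0. \tag{12}$$

*Proof.* The function $\log f-\ell_0$ tends to $-\infty$ at the boundary of $C^\circ$ and at infinity. At a maximizer $E$, we have $d\log f(E)=\ell_0$. Transform $E$ into $I$. In the new coordinates, $G=W_{\ell_0}\succeq0$, and (11) says that $\|(B^k-B^{[k]})G^{1/2}\|_F=0$. □

## C Proofs of Theorems 2–4

### Proof of Theorem 3

*(a) implies (c).* For the estimator (3), the matrices $W_\ell$ are exactly the members of $\Phi(L)$. Fix $K_*\in C^\circ$ and put $G_*=\Phi(K_*)\succeq0$. Each $B\in L$ satisfies $\pm B\preceq tK_*$ for some $t$, so $\pm\Phi(B)\preceq tG_*$. Consequently,

$$\ker G_*\subset\ker W_\ell\qquad\text{for every }\ell. \tag{13}$$

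Let $\ell_0(B)=\operatorname{tr}(G_*B)$, so that $W_{\ell_0}=G_*$. If $B\in C$ and $\ell_0(B)=0$, then $G_*B=0$. By (13), $\ell(B)=0$ for every $\ell$, and so $B=0$. Thus the estimator is nonnegative in total.

If its exponent is less than $2$, then (5) holds and Lemma 7 applies. Property (13) is preserved by the congruence. For $x\in\ker G$, equation (9) with $k=2$ and (13) give $x^TBGBx=0$, whence $GBx=0$. Both $\ker G$ and its orthogonal complement are therefore invariant under $L$. Lemma 6 gives (c).

*(b) implies (c).* Choose coordinates with $I\in L$. Condition (6) holds, so Lemma 5 gives $W(B)=BG$. This matrix is symmetric, and hence $G$ commutes with every $B\in L$. Moreover,

$$B^{[2]}G=W(B^{[2]})=B^2G.$$

Lemma 6 gives (c).

*(c) implies (d).* Let $F$ consist of the rows of $T$ that correspond to the first block, and let $J=FLF^T$. The map $K\mapsto FKF^T$ is injective on $L$, because $K'=0$ implies $\pm K\succeq0$. The filtered equations say that $Y=F\widehat KF^T$ is the orthogonal projection of $X=F\boldsymbol y\boldsymbol y^TF^T$ onto $J$.

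The negative part $Y_-\succeq0$ of $Y$ is a polynomial in $Y$ and so belongs to $J$. Therefore

$$0\le\operatorname{tr}(XY_-)=\operatorname{tr}(YY_-)=-\|Y_-\|_F^2.$$

Thus $Y\succeq0$, and $\widehat K\succeq0$.

*(d) implies (a) and (b).* Lemma 3 gives $\rho\le n$. □

### Proof of Theorem 2

(a) Apply the first part of the preceding proof with $\Phi$ equal to the identity. Then $G$ is positive definite, so the core in Lemma 6 is the whole model.

(b) Suppose that the exponent is less than $2$, so that $J=TLT^T$ is a Jordan algebra of matrices. If $I\in L$, then $(TT^T)^{-1}\in J$. For $B\in L$,

$$TB^2T^T=(TBT^T)(TT^T)^{-1}(TBT^T)\in J.$$

Thus $L$ is closed under squaring. In that case, $K^{-1}BK^{-1}\in L$ for $K\in C^\circ$ and $B\in L$. The Frobenius projection onto $L$ is then also orthogonal for $\|\cdot\|_K$, and Lemma 1 gives $\rho\equiv1$.

(c) Suppose that the exponent is $0$. Let $E$ maximize $\log f(K)-\frac12\operatorname{tr}(K^2)$ on $C^\circ$. Then $W_{d\log f(E)}=E$. Pass to the model $J=E^{-1/2}LE^{-1/2}$, in which $G=E^2$. The argument that (b) implies (c) in Theorem 3 shows that $E^2$ commutes with $J$ and that $J$ is closed under squaring. Hence $E^{1/2}$ commutes with $J$, and $L=EJ$.

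Conversely, let $L=EJ$ and make the same congruence. The matrices $W_\ell$ now form the space $E^2J$. For a regular $K_0\in J$, the projector $\Pi$ belongs to $J$, and $E^2\Pi\succeq0$. The functional $\operatorname{tr}(E^2\Pi\,\cdot)$ is a normal at $K_0$, so $W_\nu$ is a multiple of $E^2\Pi$. This proves (6). □

### Proof of Theorem 4

Condition (5) holds by Lemma 3.

(a) Choose coordinates with $I\in L$, and take $B$ with distinct roots. The Hankel matrix $[s_{k+j}(B)]_{0\le k,j<r}$ is the Gram matrix of a nonsingular Vandermonde matrix. By (10), the elements $B^{[0]},\dots,B^{[r-1]}$ of $L$ are linearly independent. Thus $r\le p$.

(b) Use the coordinates of Lemma 7. Polarizing (10) gives $\langle A,B\rangle=\operatorname{tr}(GAB)$. Together with (12), this yields

$$\langle B^{[k]},B^{[j]}\rangle=s_{k+j}(B). \tag{14}$$

Define a commutative bilinear product on $L$ by $B*B=B^{[2]}$. We show that it is a Jordan product whose cone of squares is $C$.

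Fix $B$ with distinct roots. The functions $\lambda_j$ are analytic near $B$. Let $c_j\in L$ be their gradients at $B$ for $\langle\cdot,\cdot\rangle$. Then

$$B^{[k]}=\sum_j\lambda_j(B)^kc_j.$$

In particular, $\sum_jc_j=I$. By (14) and the invertibility of the Vandermonde matrix, the $c_j$ are orthonormal.

Since $\lambda_j(B+tA)$ is an eigenvalue of $B+tA$, Weyl's inequality gives $\langle c_j,A\rangle\le\lambda_{\max}(A)$. Taking $A=c_j$ shows that $c_j$ has a root of size at least $1$. As $s_2(c_j)=1$, its roots are $1,0,\dots,0$. Hence $c_j\succeq0$ and $s_1(c_j)=1$.

Now let $c=c_j$, or $c=c_i+c_j$ with $i\ne j$. Then $0\preceq c\preceq I$ and $s_1(c)=s_2(c)$, so all roots of $c$ are $0$ or $1$. By (14),

$$\langle c*c-c,\ c*c-c\rangle=s_4(c)-2s_3(c)+s_2(c)=0.$$

It follows that $c_i*c_j=\delta_{ij}c_j$. Thus $B=\sum_j\lambda_j(B)c_j$ lies in an associative subalgebra with unit $I$. Such $B$ are dense, so $*$ is power-associative and has unit $I$. It is also formally real, meaning that a sum of squares is zero only if every term is, because $\langle B*B,I\rangle=s_2(B)$.

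A finite-dimensional real algebra that is commutative, power-associative, and formally real is a Jordan algebra (Jordan *et al.*, 1934). It is then Euclidean, and its squares form a closed symmetric cone (Faraut and Korányi, 1994, Chapters III and VIII). For $B$ with distinct roots,

$$B*B=\sum_j\lambda_j(B)^2c_j\in C.$$

If such a $B$ belongs to $C$, then it is the square of $\sum_j\lambda_j(B)^{1/2}c_j$. By density, the cone of squares equals $C$.

For the converse, take a Euclidean Jordan algebra with unit $u$ and cone of squares $\Omega$. Identify it with $\mathbb R^p$ through an orthonormal basis for its trace form. Multiplication by $x$ is then a symmetric matrix $M_x$. The cone $\Omega$ is self-dual and equals $\{x:M_x\succeq0\}$ (Faraut and Korányi, 1994, Theorem III.2.1).

In the model $L=\{M_x\}$, the estimator $\hat x=(u^T\boldsymbol y)\boldsymbol y$ is unbiased, because $M_xu=x$. It is nonnegative in total, because $u^T\hat x=(u^T\boldsymbol y)^2$.

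A normal at $M_{x_0}$ has the form $\nu(M_x)=c^Tx$, with $c\in\Omega$ and $c^Tx_0=0$. For it, $W_\nu=(uc^T+cu^T)/2$. Choose $t$ so large that $tc-c^2\in\Omega$. Then

$$0\le c^TM_{x_0}c=x_0^Tc^2\le t\,x_0^Tc=0.$$

Thus $M_{x_0}c=0$, and (5) holds. By Lemma 3, the exponent is at most $1$. □
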